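\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bc}{\mathbf c}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}

\title{Minimax Recovery of Memory from One Trajectory\\ of a Generalized Langevin Equation under L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the memory kernel of a generalized Langevin equation with Brownian and symmetric $\alpha$-stable forcing can be recovered from one continuously observed trajectory. For a friction of order $|v|^p$ and a kernel of Sobolev regularity $s$, we find the minimax $L^2$ rate on a fixed lag window for all $p\ge1$, $0<\alpha<2$ and $s>0$, with no logarithmic gap. There are four regimes, and each is polynomially faster than any rate attainable under Brownian forcing alone. Superlinear friction turns large jumps into narrow pulses. These lower the degree of ill-posedness of the Volterra problem from $1$ to $1-(2-\alpha)/(2p-2)$ in one regime and to $0$ in two others. A single jump-triggered estimator attains all the rates without knowing $s$ or the noise parameters. It needs no replicated histories and no stationarity, and it tolerates an unobserved colored force.
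\end{abstract}

\noindent\textbf{AMS subject classifications:} 45D05, 60G52, 62G20, 62M09, 65R32.\\
\textbf{Key words:} generalized Langevin equation; memory kernel; L\'evy noise; minimax rate; inverse problems.

\section{Introduction}

A generalized Langevin equation (GLE) represents eliminated degrees of freedom by a memory integral and a random force~\cite{zwanzig,mori}. The kernel of this integral is seldom known and must be inferred from trajectories. Common approaches fit rational approximations~\cite{lei}, maximize a likelihood with hidden variables~\cite{vroylandt}, or regularize a first-kind Volterra equation between correlation functions~\cite{langlu}. Under heavy-tailed forcing, these correlation functions may not exist.

Yang, Gao and Chen~\cite{ygc} recently proposed a method for GLEs with a nonlinear force, state-dependent Brownian noise and stable jumps. At every time step it uses an ensemble of increments that share the entire velocity history. Its error bound is conditional on that history and involves the singular values of a random Volterra matrix, which are not estimated. This leaves three questions. Can the ensembles be replaced by one freely evolving trajectory? How ill-posed is the Volterra problem generated by the dynamics? What accuracy is possible, and do the jumps help or hurt?

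The closest rate results concern linear models. For affine delay equations with Brownian noise observed on $[0,T]$, Rei\ss~\cite{reiss02,reiss05} showed that kernel estimation is ill-posed of degree one, with minimax rate $T^{-s/(2s+3)}$. Infinite variance is known to accelerate parametric estimation in linear time series~\cite{davis}. Gushchin, Pavlyukevich and Ritsch~\cite{gpr} obtained the rate $T^{-1/\alpha}$ for the drift coefficient of a heavy-tailed Ornstein--Uhlenbeck process. In these parametric results, heavy tails increase the effective sample size. Stable noise with superlinear friction has been studied without memory, through stationary densities and spectra~\cite{chechkin,kharcheva}.

We show that jumps and nonlinear friction together change the degree of ill-posedness itself. The main contributions are the following.
\begin{itemize}
\item We find the minimax rate for all $(p,\alpha,s)$; see Table~\ref{tab} and Theorem~\ref{thm}. Regime I combines the exponent of~\cite{reiss02} with the effective sample size of~\cite{gpr}. To our knowledge, regimes II--IV have no counterpart in earlier work.
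\item We remove history conditioning. The sign of a jump is independent of the past, so the unknown history force averages out of signed sums of the path segments that follow large jumps.
\item We prove a stability estimate for the resulting random Volterra operator, together with a computable error bound. These give an estimator that adapts to $s$, $\alpha$ and the noise amplitudes with no loss in rate.
\end{itemize}
Several ideas are borrowed. Large shocks are used to reveal a response in~\cite{sornette} and to remove confounding in~\cite{bodik}. We use Lavrentiev regularization~\cite{lamm}, the selection principle of Goldenshluger and Lepski~\cite{gl}, and the distance form of Fano's inequality~\cite{duchi}. Lemma~\ref{lem:sector} is a variant, without convexity, of an inequality of Shea and Wainger~\cite{shea}.

Section~\ref{sec:prelim} describes the model and the rates. Section~\ref{sec:method} constructs the estimator and states the results. Section~\ref{sec:examples} evaluates them for representative models, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

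\section{Preliminaries}\label{sec:prelim}

This section fixes the assumptions, separates the large jumps from the remaining noise, and explains where the rates come from.

\subsection{Model formulation}

We consider
\begin{equation}\label{gle}
\mathrm dv_t=\bigl[F(v_t)-\mathcal M_t+\zeta_t\bigr]\dd t+\sigma(v_t)\dd W_t+\kappa\dd L^{(\alpha)}_t,
\qquad
\mathcal M_t=\int_0^t\gamma(t-r)v_r\dd r,
\end{equation}
with deterministic $v_0$. Here $W$ is a Brownian motion, $L^{(\alpha)}$ is an independent symmetric $\alpha$-stable process, $0<\alpha<2$ and $\kappa>0$. The amplitude $\sigma$ is bounded and locally Lipschitz. The colored force $\zeta$ is any continuous process, independent of $(W,L^{(\alpha)})$, with
\[
\sup_{t\ge0}\E\sup_{[t,t+1]}\zeta^2\le Q_\zeta .
\]
The equation studied in~\cite{ygc} is the case $\zeta=0$.

The force $F$ is known and locally Lipschitz, and it satisfies one of the following conditions.
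\begin{itemize}
\item[$(\mathrm F_p)$] For some $p>1$ and $a_\pm>0$, we have $a_-|x|^p\le-F(x)\sgn x\le a_+|x|^p$ for all large $|x|$.
\item[$(\mathrm F_1)$] For some $a\in\mathbb R$, the function $F(x)+ax$ is bounded. In this case we set $p=1$.
\end{itemize}
In both cases $xF(x)\le C(1+x^2)$, so standard localization gives a unique global strong solution for bounded $\gamma$.

Fix $\rho>\max\{1,(2-p)/\alpha\}$. The class $\mathcal C(s,Q)$ consists of the measurable kernels with
\begin{equation}\label{class}
\|\gamma\|_{H^s(0,1)}\le Q,\qquad |\gamma(t)|\le Q(1+t)^{-\rho}\quad(t\ge0).
\end{equation}
For $p>1$ no stability or positivity condition is imposed. For $p=1$ we also require $|\chi(t)|\le Q(1+t)^{-\rho}$, where the response function $\chi$ solves $\chi'=-a\chi-\gamma*\chi$ with $\chi(0)=1$.

We estimate $\gamma$ on $[0,1]$ and write $\|\cdot\|$ for the norm of $L^2(0,1)$ and the corresponding operator norm. Any other bounded window $[0,t_*]$ reduces to this one by rescaling time. The kernel beyond the window is unknown and need not be smooth.

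\subsection{Large jumps and velocity pulses}

A jump is called large if its modulus exceeds $1$. Let $\tau_1<\tau_2<\cdots$ be the times of the large jumps of $v$, let $x_k>1$ be their moduli, and let $\epsilon_k=\pm1$ be their signs. The points $(\tau_k,x_k)$ form a Poisson process with intensity $\mathrm dt\,\nu(\mathrm dx)$, where $\nu(\mathrm dx)=c_{\alpha,\kappa}x^{-1-\alpha}\dd x$ on $(1,\infty)$. We write
\[
\int_0^t\sigma(v_r)\dd W_r+\kappa L_t^{(\alpha)}=N_t+\sum_{\tau_k\le t}\epsilon_kx_k .
\]
Let $\mathcal G$ be the $\sigma$-field generated by $\zeta$ and all $(\tau_k,x_k)$. Conditionally on $\mathcal G$, the process $N$ is a martingale with jumps bounded by $1$ and $\mathrm d\langle N\rangle_t\le C\dd t$. Also conditionally on $\mathcal G$, each $\epsilon_k$ is a fair sign independent of the path before $\tau_k$.

For $p>1$ put $\beta=1/(p-1)$ and
\begin{equation}\label{pulse}
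\varphi_x(t)=(x^{1-p}+t)^{-\beta},\qquad \Phi_x(y)=\int_0^y\varphi_x(t)\dd t,
\end{equation}
with $\varphi_x(t)=0$ if $t<0$ or $x=0$. For $t>0$ we have $\varphi_x'=-\beta\varphi_x^p$ and $\varphi_x(t)\le\min\{x,t^{-\beta}\}$. Changing $x$ or $t$ by a bounded factor changes $\varphi_x(t)$ by a bounded factor. For $p=1$ we set $\Phi_x(y)=xy$.

\subsection{Volterra inverse problem}

The following heuristic explains the rates. A jump of size $x$ produces a velocity pulse of height $x$ and width $x^{1-p}$, comparable to~\eqref{pulse}. Convolution with this pulse has gain at least of order $x/(m+x^{p-1})$ at frequency $m$. Jumps of size up to about $T^{1/\alpha}$ occur before time $T$. The information about $\gamma$ at frequency $m$ should therefore be
\begin{equation}\label{info}
T\int_1^{T^{1/\alpha}}\frac{x^2}{(m+x^{p-1})^2}\,\nu(\mathrm dx).
\end{equation}
Bias and noise balance when this quantity has order $m^{2s+1}$. The balancing frequency is
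\begin{equation}\label{mT}
m_T=n_T^{1/(2s+2d+1)},
\end{equation}
where $n_T$ and $d$ are given in Table~\ref{tab}. The regimes are separated by the thresholds
\[
p_s=1+\frac2{2s+3},\qquad p_\alpha=2-\frac\alpha2 .
\]

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{clccc}
\toprule
Regime & Range & $n_T$ & $d$ & Rate $m_T^{-s}$\\
\midrule
I & $1\le p\le p_s$ & $T^{2/\alpha}$ & $1$ & $T^{-\frac{2s}{\alpha(2s+3)}}$\\
II & $p_s<p<p_\alpha$ & $T^{2(2-p)/\alpha}$ & $0$ & $T^{-\frac{2(2-p)s}{\alpha(2s+1)}}$\\
III & $p_s<p=p_\alpha$ & $T\log T$ & $0$ & $(T\log T)^{-\frac s{2s+1}}$\\
IV & $p>\max\{p_s,p_\alpha\}$ & $T$ & $1-\frac{2-\alpha}{2(p-1)}$ & $T^{-\frac{s}{2s+3-(2-\alpha)/(p-1)}}$\\
\bottomrule
\end{tabular}
\caption{Effective sample size $n_T$, degree of ill-posedness $d$, and minimax rate.}
\label{tab}
\end{table}

In regime I the largest pulses are wider than $1/m_T$ and act as steps. In regime II they are narrower and act as impulses, so the memory force displays the kernel directly. In regime III about $\log T$ scales of jumps contribute equally. In regime IV the information comes from the many pulses whose width matches $1/m_T$.

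\section{Proposed method}\label{sec:method}

This section reduces the trajectory to one Volterra equation on $[0,1]$, solves it, and selects the tuning parameters from the data. The last subsection states the error bounds.

\subsection{Observation data and jump-triggered averages}

We observe $(v_t)_{0\le t\le T}$. The size of the history at time $t$ is measured by
\[
H_t=|v_{t-}|+\int_0^t(1+t-r)^{-\rho}|v_r|\dd r .
\]
Given powers of two $2\le J<J'$ and an integer $K\ge1$, define
\[
\mathcal B=\{k:\tau_k\le T-1,\ J\le x_k<J'\},\qquad
\mathcal S=\{k\in\mathcal B:\tau_{k+1}>\tau_k+1,\ H_{\tau_k}\le K\},
\]
and the weights $w_k=x_k^{2-p}\bigl(\sum_{i\in\mathcal B}x_i^{4-2p}\bigr)^{-1/2}$ for $k\in\mathcal B$. For $0\le t\le1$, form the observable quantities
\begin{equation}\label{averages}
\begin{gathered}
u(t)=\sum_{k\in\mathcal S}\epsilon_kw_kv_{\tau_k+t},\qquad
V=\sum_{k\in\mathcal S}w_k^2\bigl([v]_{\tau_k+1}-[v]_{\tau_k}\bigr),\\
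Y(t)=\sum_{k\in\mathcal S}\epsilon_kw_k\Bigl[\int_0^tF(v_{\tau_k+r})\dd r-v_{\tau_k+t}+v_{\tau_k}\Bigr].
\end{gathered}
\end{equation}
Here $[v]$ is the quadratic variation. With $\Gamma(t)=\int_0^t\gamma$, Eq.~\eqref{gle} gives the exact identity
\begin{equation}\label{volterra}
Y(t)=(u*\Gamma)(t)+\int_0^tP(r)\dd r-Z(t),
\end{equation}
where $Z(t)=\sum_{k\in\mathcal S}\epsilon_kw_k(N_{\tau_k+t}-N_{\tau_k})$ and
\[
P=\sum_{k\in\mathcal S}\epsilon_kw_kP_k,\qquad
P_k(t)=\int_0^{\tau_k}\gamma(\tau_k+t-r)v_r\dd r-\zeta_{\tau_k+t}.
\]
The term $P$ contains the unmatched histories, the tail of the kernel and the colored force. Its summands are orthogonal because of the random signs. This orthogonality replaces history conditioning.

\subsection{Regularized memory kernel reconstruction}

Let $\mathcal V_uf=u*f$ on $L^2(0,1)$. Since $u$ is bounded, the second-kind equation
\begin{equation}\label{second}
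G+u*G=Y
\end{equation}
has a unique solution. Fix an integer $\bar s\ge1$ and $\omega\in C_c^\infty(0,1)$ with $\int\omega=1$ and $\int r^j\omega(r)\dd r=0$ for $1\le j\le\bar s$. For $m\ge2$ put
\[
(\mathcal K_mf)(t)=\int_0^1\omega(r)f(t\pm r/m)\dd r,
\]
with the plus sign for $t\le1/2$ and the minus sign otherwise. This operator also acts on distributions on $(0,1)$. The estimate with parameters $\bc=(m,J,J',K)$ is
\begin{equation}\label{est}
\widehat\gamma_\bc=\mathcal K_mG'.
\end{equation}
Let $\mathcal E_m$ denote causal convolution with $me^{-mt}$ on $L^2(0,1)$. We attach to $\widehat\gamma_\bc$ the computable error bound
\begin{equation}\label{bar}
e_\bc=C_\omega\Lambda_\bc\sqrt{m(1+V)},\qquad
\Lambda_\bc=\|\mathcal E_m(I+\mathcal V_u)^{-1}\|,
\end{equation}
where $C_\omega=2(\|\omega\|_{L^1}+2\|\omega'\|_{L^1}+\|\omega''\|_{L^1})$.

The candidates are all $\bc$ for which $\log_2m$, $\log_2J$, $\log_2J'$ and $K$ are integers in $[1,(\log T)^2]$, with $J<J'$ and $m\ge(\log T)^{13}$. For each candidate put
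\begin{equation}\label{gl}
\Delta_\bc=\max_{\bc':\,m'\ge m}\bigl(\|\widehat\gamma_\bc-\widehat\gamma_{\bc'}\|-e_\bc-e_{\bc'}\bigr)_+ ,
\end{equation}
where $m'$ is the first entry of the candidate $\bc'$. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[ht]
\caption{Jump-triggered estimation procedure}\label{alg}
\begin{algorithmic}[1]
\REQUIRE One path $(v_t)_{t\le T}$; the force $F$; the numbers $\rho$ and $\bar s$.
\ENSURE An estimate $\widehat\gamma$ on $[0,1]$.
\STATE For each candidate $\bc$, form $u$, $Y$ and $V$ by Eq.~\eqref{averages}.
\STATE Solve Eq.~\eqref{second}, and compute $\widehat\gamma_\bc$ and $e_\bc$ by Eqs.~\eqref{est} and~\eqref{bar}.
\STATE Choose $\widehat\bc$ to minimize $\Delta_\bc+e_\bc$, and return $\widehat\gamma=\widehat\gamma_{\widehat\bc}$.
\end{algorithmic}
\end{algorithm}

\subsection{Stability and error analysis}

Constants may depend on $F,\sigma,\alpha,\kappa,v_0,\rho,s,Q,Q_\zeta$ and $\omega$. They do not depend on $T$, on $\gamma\in\mathcal C(s,Q)$, or otherwise on the law of $\zeta$.

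\paragraph{Statistical errors.}
The first result holds at every finite observation length.

\begin{proposition}[Validity of the error bound]\label{prop:bar}
For every $\bc=(m,J,J',K)$,
\[
\PP\bigl(\|\widehat\gamma_\bc-\mathcal K_m\gamma\|>e_\bc\bigr)\le CK^2/m,\qquad \E V\le C .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\paragraph{Conditioning of the random operator.}
The second result bounds the noise amplification produced by the nonlinear dynamics.

\begin{proposition}[Stability of the triggered Volterra operator]\label{prop:stab}
For $c_0,\delta>0$ there are $b,c,T_0>0$ and an integer $K$ with the following property. If $T\ge T_0$ and $T^{c_0}\le J<J'\le bT^{1/\alpha}$, then with probability at least $1-\delta$, simultaneously for all $m\ge2$,
\begin{equation}\label{stab}
\Lambda_\bc^{-2}\ge\frac{c\,T}{(1+mJ^{1-p})^2}\int_J^{J'}x^{4-2p}\,\nu(\mathrm dx).
\end{equation}
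\end{proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\paragraph{Optimal kernel recovery.}
The main theorem shows that no use of the trajectory improves on the rate obtained from these two bounds.

\begin{theorem}[Minimax kernel recovery]\label{thm}
Let $p\ge1$, $0<\alpha<2$, $0<s\le\bar s$ and $\delta>0$, and define $m_T$ by Eq.~\eqref{mT} and Table~\ref{tab}.
\begin{enumerate}
\item[(a)] There is $C_\delta$ such that the output of Algorithm~\ref{alg} satisfies
\[
\limsup_{T\to\infty}\ \sup_{\gamma\in\mathcal C(s,Q)}\PP_\gamma\bigl(\|\widehat\gamma-\gamma\|>C_\delta m_T^{-s}\bigr)\le\delta .
\]
\item[(b)] Suppose that $\inf\sigma>0$, that the law of $\zeta$ does not depend on $\gamma$, and that $\mathcal C(s,Q_0)\ne\emptyset$ for some $Q_0<Q$. The last condition is automatic for $p>1$. Then there is $c_\delta>0$ such that
\[
\liminf_{T\to\infty}\ \inf_{\widetilde\gamma}\ \sup_{\gamma\in\mathcal C(s,Q)}\PP_\gamma\bigl(\|\widetilde\gamma-\gamma\|>c_\delta m_T^{-s}\bigr)\ge1-\delta .
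\]
The infimum is over all estimators based on $(v_t,\zeta_t)_{t\le T}$, including those that know every model parameter except $\gamma$.
\item[(c)] If instead $\kappa=0$, then (b) holds with $T^{-s/(2s+3)}$ in place of $m_T^{-s}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

Every rate in Table~\ref{tab} is polynomially faster than the bound in (c), so the jumps always help. The lower bound is local: its proof perturbs an arbitrary kernel of $\mathcal C(s,Q_0)$ by $O(m_T^{-s})$, and only on $[0,1]$.

\section{Representative models}\label{sec:examples}

This section evaluates Theorem~\ref{thm} for several forces, including those used in the experiments of~\cite{ygc}.

\paragraph{Bistable force.}
For $F(v)=v-v^3$ we are always in regime IV, with $d=(2+\alpha)/4$. At $\alpha=1.6$ the rate is $T^{-s/(2s+2.8)}$. Part (a) covers both the exponentially and the algebraically decaying kernels of~\cite{ygc}. It also covers their amplitude $\sigma(v)=(1+\cos v)/2$, which has zeros.

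\paragraph{Bounded forces.}
The forces $F=0$ and $F(v)=\sin2v$ satisfy $(\mathrm F_1)$. For kernels with a decaying response function, the rate at $\alpha=1.6$ is $T^{-5s/(8s+12)}$.

\paragraph{Weakly superlinear friction.}
If $1<p<2-\alpha/2$, every sufficiently large $s$ belongs to regime II. The rate is then that of a direct nonparametric problem with sample size $T^{2(2-p)/\alpha}$. For example, $p=5/4$, $\alpha=1$ and $s=3$ give $T^{-9/14}$, which is faster than $T^{-1/2}$.

\paragraph{Colored forcing.}
In part (a) the law of $\zeta$ may depend on $\gamma$, as it does under a fluctuation--dissipation relation. The estimator neither models nor observes this force. Part (b) does not address estimators that exploit such a relation.

\section{Conclusions}\label{sec:concl}

One trajectory suffices to recover the memory kernel of a L\'evy-driven GLE, and Table~\ref{tab} gives the optimal accuracy. The signs of the jumps take the place of replicated histories. The friction shapes the jumps into pulses, and the widths of these pulses determine the degree of ill-posedness.

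The analysis assumes a known force, a fixed lag window, and continuous observation without measurement error. The lower bounds also apply to sampled or noisy observations. The coarsest sampling step that preserves the upper bounds remains open, as do joint recovery of $F$ and $\gamma$ and the case of matrix kernels.

\appendix
\section{Proofs}\label{app}

We use the Burkholder--Davis--Gundy and Kunita inequalities in the following form. Conditionally on $\mathcal G$, the integral of a bounded predictable process against $N$ over an interval of bounded length has a supremum with bounded moments of every order.

\paragraph{Pathwise bounds.}
For $p>1$ and an interval $[t_0,t_1]$ put
\[
D=D[t_0,t_1]=1+\sup_{[t_0,t_1]}|N-N_{t_0}|+\sup_{[t_0,t_1]}|\mathcal M-\zeta|^{1/p}.
\]

\begin{lemma}\label{lem:comp}
For $p>1$ and $t\in[t_0,t_1]$,
\begin{equation}\label{comp}
|v_t|\le C\Bigl(D+\varphi_{|v_{t_0}|}(t-t_0)+\sum_{t_0<\tau_k\le t}\varphi_{x_k}(t-\tau_k)\Bigr).
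\end{equation}
If there is no large jump in $(t_0,t_1]$, then also $v_t\sgn v_{t_0}\ge c\,\varphi_{|v_{t_0}|}(t-t_0)-CD$.
\end{lemma}
\begin{proof}
Put $y=v-(N-N_{t_0})$. Between large jumps, $y$ is absolutely continuous with $y'=F(v)-\mathcal M+\zeta$. For a sufficiently large constant $C_1$, condition $(\mathrm F_p)$ gives
\[
c|y|^p\le-y'\sgn y\le C|y|^p\qquad\text{wherever }|y|\ge C_1D .
\]
Hence $\bar y=(|y|-C_1D)_+$ satisfies $\bar y'\le-c\bar y^p$ almost everywhere and increases by at most $x_k$ at $\tau_k$.

The solution of $f'=-cf^p$ with $f(0)=x$ is $\varphi_x(ct/\beta)$. Let $\Psi$ be the sum of such solutions started from $|v_{t_0}|$ at time $t_0$ and from $x_k$ at each $\tau_k>t_0$. Superadditivity of $x^p$ gives $\Psi'\ge-c\Psi^p$. Thus $(\bar y-\Psi)_+$ starts at zero and cannot increase, which proves Eq.~\eqref{comp}.

For the last claim, assume by symmetry that $v_{t_0}>0$. Then $y\ge-C_1D$ throughout. Until $y$ first enters $(-\infty,C_1D]$, it dominates the solution $f$ of $f'=-Cf^p$ with $f(t_0)=v_{t_0}$. From that time on, $f\le C_1D$. So $y\ge f-2C_1D$ at all times.
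\end{proof}

For $p>1$ and integers $n\ge0$, let $I_n=[(n-1)_+,n+1]$, let $D_n$ be the value of $D$ on $I_n$, and put
\[
X_n=1+\sup_{I_n}|N-N_{(n-1)_+}|^p+\sup_{I_n}|\zeta|+\sum_{\tau_k\in I_n}\Phi_{x_k}(1).
\]
For $p=1$ we use instead the variation of constants formula
\begin{equation}\label{voc}
v_t=\chi(t)v_0+\int_0^t\chi(t-r)\bigl[(F(v_r)+av_r+\zeta_r)\dd r+\mathrm dN_r\bigr]+\sum_{\tau_k\le t}\chi(t-\tau_k)\epsilon_kx_k .
\end{equation}

\begin{lemma}\label{lem:apriori}
For $p>1$ and $t\in[n,n+1]$,
\begin{equation}\label{apriori}
|v_t|\le C\Bigl(D_n+\sum_{n-1<\tau_k\le t}\varphi_{x_k}(t-\tau_k)\Bigr),\qquad
D_n^p\le C\sum_{j=0}^n(1+n-j)^{-\rho}X_j .
\end{equation}
For every $p\ge1$, $\sup_{\gamma,t}\PP(H_t>K)\to0$ as $K\to\infty$.
\end{lemma}
\begin{proof}
The first bound is Eq.~\eqref{comp} on $I_n$. The term from the initial value is at most $1$ for $n\ge1$ and at most $|v_0|$ for $n=0$.

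Write $\varrho_n=(1+n)^{-\rho}$. Since $\rho>1$, the discrete convolution satisfies $\varrho*\varrho\le C\varrho$. By the first bound, $\bar v_n=\int_n^{n+1}|v|$ is at most $C(D_n+X_n)$. Moreover $\sup_{I_n}|\mathcal M|\le C(\varrho*\bar v)_n$. Since $p>1$ and $X_n\ge1$, Young's inequality gives, for every $\varepsilon>0$,
\[
D_n^p\le C_\varepsilon(\varrho*X)_n+\varepsilon(\varrho*D^p)_n .
\]
All $D_n$ are finite. Iterating with $\varepsilon$ small proves the second bound. It follows that, for $t\in[n,n+1]$,
\[
H_t\le C(\varrho*X)_n+C\sum_{\tau_k\in I_n}x_k\qquad\text{almost surely}.
\]
The assumption on $\rho$ allows us to choose $\theta\in(1/\rho,1]$ with $\theta(2-p)<\alpha$. Since $\Phi_x(1)\le1+C\int_1^xy^{1-p}\dd y$, we have $\sup_n\E X_n^\theta<\infty$. Subadditivity of $x^\theta$ and summability of $\varrho^\theta$ then bound $\E(\varrho*X)_n^\theta$ uniformly. The remaining sum is uniformly tight. This proves the last claim for $p>1$.

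For $p=1$, all terms in Eq.~\eqref{voc} except the final sum are bounded in $L^2(\PP)$, uniformly in $t$. That sum contributes at most $C\sum_{\tau_k\le t}(1+t-\tau_k)^{-\rho}x_k$ to $H_t$. This quantity has a uniformly bounded moment of order $\theta$.
\end{proof}

\paragraph{The transform of one pulse.}
For $\re z>0$ and a constant $C_0\ge1$, define the real-linear functional
\[
\ell_z(w)=\re w+C_0\frac{\re(zw)}{|z|},\qquad w\in\mathbb C .
\]
It satisfies $\ell_z(1)\ge1$ and $|\ell_z(w)|\le(1+C_0)|w|$. The next lemma shows that one such functional is positive on the transforms of all pulses, whatever their width. This rules out cancellation when pulses are added.

\begin{lemma}\label{lem:sector}
Let $p>1$, let $c_1\varphi_x^p\le\mu\le c_2\varphi_x^p$ on $(0,\infty)$ with $c_1>0$, and put $\bar\mu(t)=\int_t^\infty\mu$. There are $C_0$ and $c>0$, depending only on $p,c_1,c_2$, such that
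\[
\ell_z\Bigl(\int_0^\infty e^{-zt}\bar\mu(t)\dd t\Bigr)\ge c\,\Phi_x(1/|z|),\qquad \re z>0 .
\]
\end{lemma}
\begin{proof}
Let $w$ be the integral and put $y=1/|z|$. The function $\bar\mu$ is decreasing and comparable to $\varphi_x$. For $t\le y$ we have $\re e^{-zt}\ge e^{-1}\cos1$. Integration by parts gives $|\int_y^\infty e^{-zt}\bar\mu\dd t|\le2y\bar\mu(y)$. Therefore
\[
\re w\ge c\,\Phi_x(y)-Cy\varphi_x(y).
\]
The nonnegative function $1-\re e^{-zt}$ has integral at least $2y$ over every interval of length $4y$ in $(0,\infty)$. Since $\varphi_x$ decreases,
\[
\re(zw)=\int_0^\infty(1-\re e^{-zt})\mu(t)\dd t
\ge2c_1y\sum_{j\ge1}\varphi_x(4jy)^p
\ge\frac{c_1}2\int_{4y}^\infty\varphi_x^p\ge c\,\varphi_x(y).
\]
For large $C_0$, the term $C_0y\re(zw)$ absorbs the negative term in the bound for $\re w$.
\end{proof}

Put $A(x)=\Phi_x(1)$ for $p>1$ and $A(x)=1$ for $p=1$. Then $c\le A(x)\le x$ for $x\ge1$. There is $\eta_0\in(0,1]$ such that, for $x\ge1$ and $|z|\ge1$,
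\begin{equation}\label{Phi}
\Phi_x(1/|z|)\ge\frac{c\,x}{|z|+x^{p-1}},\qquad
\Phi_x(1/|z|)\ge\frac{c\,A(x)}{|z|}\min\{x,|z|\}^{\eta_0}.
\end{equation}
Both bounds are immediate for $p=1$. For $p>1$ put $y=1/|z|$, $y_0=x^{1-p}$ and $\beta'=\min\{\beta,1/2\}$. The first bound follows from $\Phi_x(y)\ge\min\{y,y_0\}\varphi_x(y_0)$. The second follows from
\[
\Phi_x(1)\le\Phi_x(y)+\varphi_x(y)\int_y^1\Bigl(\frac{y_0+y}{y_0+t}\Bigr)^{\beta'}\mathrm dt\le3(y_0+y)^{\beta'}\,\frac{\Phi_x(y)}y .
\]

\begin{lemma}\label{lem:one}
There are constants $C_0,\lambda_0\ge1$ and $c>0$ with the following property. Given $\eta>0$ and $J\ge2K$, there are variables $\xi_k\ge0$ with $\E[\xi_k\mid(\tau_i,x_i)_i]\le C_{K,\eta}$ such that, for all $k\in\mathcal S$ and $\re z\ge\lambda_0$,
\[
\ell_z\Bigl(\epsilon_k\int_0^1e^{-zt}v_{\tau_k+t}\dd t\Bigr)\ge c\,\Phi_{x_k}(1/|z|)-\xi_kA(x_k)|z|^{\eta-1}.
\]
\end{lemma}
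\begin{proof}
Measure time from $\tau_k$, recenter $N$ so that $N_0=0$, and write $x=x_k$. The function $g(z)=\int_0^1e^{-zt}\dd N_t$ is entire. For every $n$, $\E[|g(z)|^n\mid\mathcal G]\le C_n$ on $\re z\ge0$. The submean inequality on unit discs gives
\[
\sup_{\re z\ge1}|z|^{-n\eta}|g(z)|^n\le C\iint_{\re z\ge0}(1+|z|)^{-n\eta}|g(z)|^n,
\]
where the integral is with respect to area. The right side has bounded conditional mean when $n\eta>2$. Hence
\[
\xi=K+\sup_{[0,1]}|N|^p+\sup_{[0,1]}|\zeta|+\sup_{\re z\ge1}|z|^{-\eta}|g(z)|
\]
has bounded mean given $(\tau_i,x_i)_i$. We take $\xi_k$ to be a constant multiple of $\xi$.

Now let $k\in\mathcal S$, and assume by reflection that $\epsilon_k=1$. In the shifted time, $|v_0-x|\le K\le x/2$ and $|\mathcal M_t|\le QK+Q\int_0^t|v|$.

Suppose that $p>1$, and let $D=D[0,1]$. Lemma~\ref{lem:comp} gives
\[
c\varphi_x-CD\le v\le C\varphi_x+CD\qquad\text{on }[0,1].
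\]
Thus $D^p\le C(\xi+\Phi_x(1)+D)$, and so $D^p\le C\xi A(x)$. By considering separately the times when $\varphi_x$ is above and below a large multiple of $D$, we also obtain
\[
c_1\varphi_x^p-CD^p\le-F(v)\le c_2\varphi_x^p+CD^p,
\]
where $0<c_1\le c_2$ depend only on $F$. For $t\le1$, let $\mu(t)$ be the point of $[c_1\varphi_x(t)^p,c_2\varphi_x(t)^p]$ closest to $-F(v_t)$. For $t>1$ put $\mu=c_1\varphi_x^p$.

On $[0,1]$ the remainder $f=v-\bar\mu-N$ is absolutely continuous, and
\[
|f'|=|F(v)+\mu-\mathcal M+\zeta|\le CD^p,\qquad |f(1)|\le CD .
\]
Integrating by parts in the transforms of $f$, of $N$ and of $\bar\mu\mathbf 1_{(1,\infty)}$ gives, for $\re z\ge1$,
\[
\Bigl|\int_0^1e^{-zt}v_t\dd t-\int_0^\infty e^{-zt}\bar\mu(t)\dd t\Bigr|
\le\frac{C(D^p+|g(z)|)}{|z|}\le C\xi A(x)|z|^{\eta-1}.
\]
Lemma~\ref{lem:sector} completes this case.

For $p=1$, Gronwall's inequality bounds $|v|$ and $|F(v)-\mathcal M+\zeta|$ on $[0,1]$ by $C(x+\xi)$. Integration by parts then gives
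\[
\Bigl|z\int_0^1e^{-zt}v_t\dd t-x\Bigr|\le\frac{Cx}{\re z}+C\xi|z|^\eta .
\]
With $C_0=1$ we have $\ell_z(x/z)\ge x/|z|$, and the claim follows for large $\lambda_0$.
\end{proof}

\paragraph{Counting the selected jumps.}
Call a positive function $f$ doubling if $f(x)\le C_ff(y)$ whenever $1/2\le x/y\le2$. Write $\langle f\rangle=T\int_J^{J'}f\dd\nu$.

\begin{lemma}\label{lem:count}
Let $f$ be doubling and $\delta>0$. For all sufficiently small $b$, all sufficiently large $K$ and $T$, and $J'\le bT^{1/\alpha}$,
\[
\PP\Bigl(\sum_{k\in\mathcal S}f(x_k)\ge c\langle f\rangle\Bigr)\ge1-\delta .
\]
\end{lemma}
\begin{proof}
Put $\bar\nu=\nu(1,\infty)$ and $n=\lceil\bar\nu T/2\rceil$. Then $\PP(\tau_n\le T-1)\to1$. The variables
\[
f(x_k)\mathbf 1\{J\le x_k<J',\ \tau_{k+1}>\tau_k+1\},\qquad k\le n,
\]
are independent and identically distributed. Their sum has mean at least $e^{-\bar\nu}\langle f\rangle/2$ and variance at most $C\langle f^2\rangle$. Each dyadic interval in $[J,J')$ has $\nu$-measure at least $c(J')^{-\alpha}$, so doubling gives $\langle f^2\rangle\le Cb^\alpha\langle f\rangle^2$. By Chebyshev's inequality, the sum exceeds $e^{-\bar\nu}\langle f\rangle/4$ with probability at least $1-Cb^\alpha$.

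Since $H$ is predictable, the compensation formula gives
\[
\E\sum_{k\in\mathcal B}f(x_k)\mathbf 1\{H_{\tau_k}>K\}\le\langle f\rangle\sup_t\PP(H_t>K).
\]
Lemma~\ref{lem:apriori} and Markov's inequality now prove the claim with $c=e^{-\bar\nu}/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Put $n_0=6+2/\alpha$, $\eta_1=\min\{1,c_0/n_0\}$ and $\eta=\eta_0\eta_1/2\le1/2$. The functions $f_1=x^{4-2p}$ and $f_2=x^{2-p}A(x)$ are doubling. Choose $b\le1$ and $K$ by Lemma~\ref{lem:count}. By that lemma, Lemma~\ref{lem:one} and Markov's inequality, the following hold for large $T$ with probability at least $1-\delta$:
\begin{gather*}
\sum_{\mathcal S}f_i(x_k)\ge c\langle f_i\rangle\quad(i=1,2),\qquad |\mathcal B|\le T^2,\\
\sum_{\mathcal B}f_1(x_k)\le C_\delta\langle f_1\rangle,\qquad
\sum_{\mathcal B}f_2(x_k)\xi_k\le C_\delta\langle f_2\rangle .
\end{gather*}
We work on this event. Put $\mathcal A=\sum_{\mathcal S}w_kA(x_k)$. Then $\mathcal A\le T^{2+1/\alpha}$ and $\sum_{\mathcal S}w_kA(x_k)\xi_k\le C_\delta\mathcal A$. Let $\widetilde u(z)=\int_0^1e^{-zt}u(t)\dd t$. Summing the inequalities of Lemma~\ref{lem:one} gives
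\begin{equation}\label{sum}
\ell_z(1+\widetilde u(z))\ge1+c\sum_{k\in\mathcal S}w_k\Phi_{x_k}(1/|z|)-C_\delta\mathcal A|z|^{\eta-1},\qquad\re z\ge\lambda_0 .
\end{equation}

If $|z|\ge T^{n_0}$, the subtracted term is at most $C_\delta/T\le1$. If $|z|\le T^{n_0}$, then $\min\{x_k,|z|\}\ge|z|^{\eta_1}$. The second bound in Eq.~\eqref{Phi} then shows that the sum in Eq.~\eqref{sum} is at least $c\mathcal A|z|^{2\eta-1}$. Half of the middle term therefore absorbs the subtracted term when $\re z\ge\lambda$, for a constant $\lambda\ge\lambda_0$ independent of $T$. In both cases, the first bound in Eq.~\eqref{Phi} yields
\[
|1+\widetilde u(z)|\ge c\sum_{k\in\mathcal S}\frac{w_kx_k}{|z|+x_k^{p-1}},\qquad\re z\ge\lambda .
\]

On this half-plane, $|z|+x^{p-1}\le(m+x^{p-1})|m+z|/m$. Hence the analytic function $M(z)=m(m+z)^{-1}(1+\widetilde u(z))^{-1}$ satisfies
\[
|M(z)|^{-1}\ge c\sum_{k\in\mathcal S}\frac{w_kx_k}{m+x_k^{p-1}}
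\ge\frac{c\sum_{\mathcal S}f_1(x_k)}{(1+mJ^{1-p})\bigl(\sum_{\mathcal B}f_1(x_k)\bigr)^{1/2}}
\ge\frac{c_\delta\langle f_1\rangle^{1/2}}{1+mJ^{1-p}} .
\]
By the Paley--Wiener theorem, $M$ defines a causal operator of norm $\sup|M|$ on $L^2((0,\infty),e^{-2\lambda t}\mathrm dt)$. By uniqueness for second-kind Volterra equations, its restriction to $(0,1)$ is $\mathcal E_m(I+\mathcal V_u)^{-1}$. Thus $\Lambda_\bc\le e^\lambda\sup|M|$, which gives Eq.~\eqref{stab}.
\end{proof}

\paragraph{Statistical errors and adaptation.}
The operator $\mathcal V_u$ depends on the noise $Z$. We separate the two by a pathwise inequality before taking expectations.

\begin{proof}[Proof of Proposition~\ref{prop:bar}]
Put $f=G-\Gamma$ and $E(t)=\int_0^t(P-\gamma)-Z(t)$. Equations~\eqref{volterra} and~\eqref{second} give $f=(I+\mathcal V_u)^{-1}E$. Since $\partial\mathcal E_m=m(I-\mathcal E_m)$, we have
\[
f'=(1+\partial/m)^2\,m(I-\mathcal E_m)\mathcal E_mf
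\]
as distributions on $(0,1)$. By Young's inequality, the operator $\mathcal K_m(1+\partial/m)^2$ has norm at most $C_\omega$. Causal convolutions commute, so
\begin{equation}\label{pathwise}
\|\widehat\gamma_\bc-\mathcal K_m\gamma\|\le C_\omega\Lambda_\bc\|m(I-\mathcal E_m)E\|
\le C_\omega\Lambda_\bc\bigl(\|P-\gamma\|+\|X\|_{L^2(0,\infty)}\bigr),
\end{equation}
where $X(t)=\int_0^{t\wedge1}me^{-m(t-r)}\dd Z(r)$, defined by integration by parts.

The function $P_k\mathbf 1\{k\in\mathcal S\}$ is determined by $\mathcal G$ and the path before $\tau_k$. It is bounded by $QK+\sup_{[\tau_k,\tau_k+1]}|\zeta|$. The summands of $P$ are therefore orthogonal. Since $\sum_{\mathcal B}w_k^2\le1$ and $\zeta$ is independent of the jumps, $\E\|P-\gamma\|^2\le CK^2$.

Now condition on $\mathcal G$. The windows $(\tau_k,\tau_k+1]$ with $k\in\mathcal B$ and $\tau_{k+1}>\tau_k+1$ are then fixed and disjoint. On such a window put $\pi(r)=r-\tau_k$ and $q(r)=\epsilon_kw_k\mathbf 1\{k\in\mathcal S\}$. Elsewhere put $\pi=q=0$. The process $q$ is predictable and $V=\int q^2\dd[N]$, so $\E V\le C$.

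Let $g_r(t)=me^{-m(t-r)}\mathbf 1\{t\ge r\}$. In $L^2(0,\infty)$ we have $X=\int_0^Tq(r)g_{\pi(r)}\dd N_r$ and $\langle g_r,g_{r'}\rangle=\frac m2e^{-m|r-r'|}$. It\^o's formula for this Hilbert-space-valued martingale gives
\[
\|X\|_{L^2(0,\infty)}^2=\frac m2V+m\int_0^T\!\!\int_0^{r-}q(r)q(r')e^{-m|\pi(r)-\pi(r')|}\dd N_{r'}\dd N_r .
\]
Apply the It\^o isometry twice, each time bounding $|q|$ by $w_k$ on the $k$th window. The second moment of the last term is then at most
\[
Cm^2\sum_{i,k\in\mathcal B}w_i^2w_k^2\int_0^1\!\!\int_0^1e^{-2m|r-r'|}\dd r\dd r'\le Cm .
\]
Outside an event of probability $CK^2/m$, we therefore have $\|P-\gamma\|^2\le m/4$ and $\|X\|_{L^2(0,\infty)}^2\le mV/2+m/4$. The last factor in Eq.~\eqref{pathwise} is then at most $\sqrt{m(1+V)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(a)]
There are at most $(\log T)^8$ candidates. By Proposition~\ref{prop:bar}, all their error bounds hold together with probability at least $1-C/\log T$. Extending $\gamma|_{(0,1)}$ to $H^s(\mathbb R)$ and using the vanishing moments of $\omega$ gives $\|\mathcal K_m\gamma-\gamma\|\le C_1m^{-s}$.

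On the event just described, every candidate satisfies $\Delta_\bc\le2C_1m^{-s}$. If $\widehat m\le m$, then
\[
\|\widehat\gamma-\widehat\gamma_\bc\|\le\Delta_{\widehat\bc}+e_{\widehat\bc}+e_\bc\le\Delta_\bc+2e_\bc .
\]
If $\widehat m>m$, then $\|\widehat\gamma-\gamma\|\le e_{\widehat\bc}+C_1m^{-s}\le\Delta_\bc+e_\bc+C_1m^{-s}$. In either case,
\begin{equation}\label{oracle}
\|\widehat\gamma-\gamma\|\le3(C_1m^{-s}+e_\bc).
\end{equation}

Choose a power of two $m\asymp m_T$. Take $b$ and $K$ from Proposition~\ref{prop:stab}, applied with $\delta/2$ and a sufficiently small $c_0$. We choose $J$ and $J'$ according to the regime.
\begin{itemize}
\item[I.] Let $J'=2J$ be the largest power of two below $bT^{1/\alpha}$. Since $p\le p_s$, we have $m\ge cJ^{p-1}$. The right side of Eq.~\eqref{stab} has order $TJ^{2-\alpha}m^{-2}\asymp T^{2/\alpha}m^{-2}$.
\item[II.] Use the same $J$ and $J'$. Since $p>p_s$, we have $m\le CJ^{p-1}$. The order is $TJ^{4-2p-\alpha}\asymp T^{2(2-p)/\alpha}$.
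\item[III.] Use the same $J'$ and take $J\asymp m^\beta$. The relations $p>p_s$ and $\alpha=4-2p$ imply $\beta/(2s+1)<1/\alpha$. The order is $T\log(J'/J)\asymp T\log T$.
\item[IV.] Take $J'=2J\asymp m^\beta$. This is admissible because $TJ^{-\alpha}\asymp m^{2s+3-2\beta}\to\infty$ when $p>p_s$. The order is $Tm^{\beta(2-\alpha)-2}$.
\end{itemize}
In each case $\bc$ is a candidate for large $T$, and the stated order equals that of $m^{2s+1}$. Since $\E V\le C$, it follows that $e_\bc\le C_\delta m^{-s}$ with probability at least $1-\delta$. Equation~\eqref{oracle} completes the proof.
\end{proof}

\paragraph{Information in the full trajectory.}
For $B\ge2$, let $\PP^B$ be the law of the model in which jumps of modulus above $B$ are removed from the driving noise. The pathwise bounds~\eqref{apriori} remain valid under $\PP^B$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For an integer $m\ge2$, put $h=1/m$ and $\psi_j(t)=\psi(mt-j)$ for $0\le j<m$. For $p>1$ put
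\[
R=m^\beta,\qquad\Theta(x)=\int_R^{x\vee R}y^{1-p}\dd y,
\]
so that $hR^{p-1}=1$. For $p=1$ put $R=\infty$ and $\Theta=0$.

\begin{lemma}\label{lem:info}
For $T\ge1$,
\[
\E^B\int_0^T(\psi_j*v)^2\dd t\le Ch\,\mathcal I,\qquad
\mathcal I=Th^2+T\int_1^B\bigl[h^2(x\wedge R)^2+\Theta(x)^2\bigr]\nu(\mathrm dx).
\]
\end{lemma}
\begin{proof}
Extend $v$ and $N$ by zero to negative times, and put $U(t)=\int_0^1\psi(r)v_{t-hr}\dd r$. Then $(\psi_j*v)(t)=hU(t-jh)$. It suffices to prove that, for every integer $n\ge0$,
\begin{equation}\label{U}
\E^B\int_n^{n+1}U^2\le Ch+C\int_1^B\bigl[h(x\wedge R)^2+m\Theta(x)^2\bigr]\nu(\mathrm dx).
\end{equation}

For $p=1$, Eq.~\eqref{voc} bounds $\E^Bv_t^2$ by $C(1+\int_1^Bx^2\dd\nu)$. The same bound then holds for the second moment of the drift. Hence $\E^B|v_t-v_{t'}|^2\le Ch(1+\int_1^Bx^2\dd\nu)$ for $t,t'\ge0$ with $|t-t'|\le h$. We use the first bound on $[0,h]$, and the increment bound together with $\int\psi=0$ elsewhere. This gives Eq.~\eqref{U}.

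Let $p>1$ and $g(y)=\min\{y,hy^p\}$. Then $g(y)\ge(y-R)_+$ and $g(y_1+\dots+y_l)\le l^p\sum_ig(y_i)$. Split $v$ into its projection on $[-R,R]$ and the remainder. Since $\int\psi=0$,
\[
|U(t)|\le C\min\{R,\osc_{[t-h,t]}v\}+Cm\int_{t-h}^tg(|v_r|)\dd r .
\]
Let $t\in[n,n+1]$, $\bar D=D_{(n-1)_+}+D_n$ and $\mathcal J=\{k:n-2<\tau_k\le n+1\}$. Bound the oscillation using Eq.~\eqref{gle} and $|F(v)|\le C(1+|v|^p)$, and bound $|v|$ using Eq.~\eqref{apriori}. Subadditivity of $y\mapsto\min\{R,y\}$ gives
\begin{equation}\label{Ubound}
|U(t)|\le C\Bigl(\mathbf 1\{t\le h\}+\osc_{[t-h,t]}N+h\bar D^p+|\mathcal J|^p\sum_{k\in\mathcal J}q_{x_k}(t-\tau_k)\Bigr),
\end{equation}
where
\[
q_x(t)=\min\Bigl\{R,\ x\mathbf 1_{[0,h]}(t)+\int_{t-h}^t\varphi_x^p\Bigr\}+m\int_{t-h}^tg(\varphi_x).
\]

The substitution $y=\varphi_x(t)$ shows that
\[
\int\varphi_x^p=\frac x\beta,\qquad
\int\varphi_x\mathbf 1\{\varphi_x>R\}=\frac{\Theta(x)}\beta,\qquad
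h^2\!\int\varphi_x^{2p}\mathbf 1\{\varphi_x\le R\}\le Ch(x\wedge R)^2 .
\]
On $[0,2h]$ the first term of $q_x$ is at most $C(x\wedge R)$. For $t>2h$ it is at most $h\varphi_x(t-h)^p$, and there $\varphi_x(t-h)\le R$. For the second term, write
\[
g(\varphi_x)=\varphi_x\mathbf 1\{\varphi_x>R\}+h\varphi_x^p\mathbf 1\{\varphi_x\le R\}.
\]
Apply Young's convolution inequality, with the first part in $L^1$ and the second in $L^2$. Altogether,
\[
\|q_x\|_{L^2(\mathbb R)}^2\le C\bigl[h(x\wedge R)^2+m\Theta(x)^2\bigr].
\]
The squared $L^2$ norm of the last term in Eq.~\eqref{Ubound} is at most $|\mathcal J|^{2p+1}\sum_{k\in\mathcal J}\|q_{x_k}\|_{L^2(\mathbb R)}^2$. The count $|\mathcal J|$ is Poisson with bounded mean, and the jump sizes are independent of it. The expectation is therefore at most $C\int_1^B\|q_x\|_{L^2(\mathbb R)}^2\,\nu(\mathrm dx)$.

The first two terms in Eq.~\eqref{Ubound} contribute $O(h)$ to Eq.~\eqref{U}. For the third, Eq.~\eqref{apriori} and Minkowski's inequality give
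\[
\E^B\bar D^{2p}\le C\sup_j\E^BX_j^2\le C+C\int_1^B\Phi_x(1)^2\,\nu(\mathrm dx).
\]
Since $\Phi_x(1)\le(x\wedge R)+\Theta(x)/\beta$, this proves Eq.~\eqref{U}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(b) and (c)]
Put $m=\lceil m_T\rceil$ and $B=bT^{1/\alpha}$. Choose $b$ so large that a jump of modulus above $B$ occurs in $[0,T]$ with probability at most $\delta/2$. Conditionally on the absence of such a jump, the data have law $\PP^B_\gamma$.

We first check that $\mathcal I\le C_\delta m^{2s+1}$. The term $Th^2$ is bounded by a multiple of the integral term, so we consider only the latter.
\begin{itemize}
\item In regime I, use $\Theta(x)\le hx$. This gives $\mathcal I\le CTh^2B^{2-\alpha}\le C_\delta T^{2/\alpha}m^{-2}$.
\item In regimes II and III we have $p<2$, and both $h(x\wedge R)$ and $\Theta(x)$ are at most $Cx^{2-p}$. This gives $\mathcal I\le CT\int_1^Bx^{3-2p-\alpha}\dd x\le C_\delta n_T$.
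\item In regime IV, the substitution $x=Ry$ gives
\[
\mathcal I\le CTR^{4-2p-\alpha}\int_0^\infty\Bigl[(y\wedge1)^2+\Bigl(\int_1^{y\vee1}r^{1-p}\dd r\Bigr)^2\Bigr]y^{-1-\alpha}\dd y .
\]
The integral converges because $4-2p<\alpha<2$. Moreover $R^{4-2p-\alpha}=m^{\beta(2-\alpha)-2}$.
\end{itemize}
Each bound has order $m^{2s+1}$.

Take $\gamma_0\in\mathcal C(s,Q_0)$ and, for $\vartheta\in\{0,1\}^m$, put
\[
\gamma_\vartheta=\gamma_0+\delta_0m^{-s}\sum_{j=0}^{m-1}\vartheta_j\psi_j .
\]
The perturbation is supported in $[0,1]$. Its supremum norm is $O(\delta_0)$, and so is its $H^s$ norm, by interpolation between integer orders. Hence Eq.~\eqref{class} holds for small $\delta_0$. When $p=1$, the response functions satisfy $\chi_\vartheta=\chi_0-\chi_0*(\gamma_\vartheta-\gamma_0)*\chi_\vartheta$. Convolution is a bounded bilinear map for the norm $\sup_t(1+t)^\rho|f(t)|$, so a Neumann series preserves the required bound on $\chi_\vartheta$. Thus all $\gamma_\vartheta$ belong to $\mathcal C(s,Q)$.

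Suppose that $\vartheta$ and $\vartheta'$ differ only in coordinate $j$. The two drifts then differ by $\pm\delta_0m^{-s}\psi_j*v$. Apply Girsanov's theorem to $W$, stopped when $\int(\psi_j*v)^2\dd t$ reaches a given level, and let that level tend to infinity. Uniqueness in law and lower semicontinuity of relative entropy give, for the laws of the data,
\[
\mathrm{KL}\bigl(\PP^B_{\gamma_\vartheta}\,\|\,\PP^B_{\gamma_{\vartheta'}}\bigr)
\le\frac{\delta_0^2m^{-2s}}{2\inf\sigma^2}\,\E^B_{\gamma_\vartheta}\int_0^T(\psi_j*v)^2\dd t\le C_\delta\delta_0^2 .
\]
The last inequality is Lemma~\ref{lem:info}.

Let $\vartheta$ be uniform on $\{0,1\}^m$, and let the data $\mathcal X$ have conditional law $\PP^B_{\gamma_\vartheta}$. The coordinates of $\vartheta$ are independent. The chain rule and convexity of relative entropy therefore bound the mutual information by
\[
\mathrm I(\vartheta;\mathcal X)\le\sum_j\mathrm I\bigl(\vartheta_j;\mathcal X\mid(\vartheta_i)_{i\ne j}\bigr)\le C_\delta\delta_0^2m .
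\]
Given an estimator $\widetilde\gamma$, let $\gamma_{\widetilde\vartheta}$ be a nearest member of the family. If $\|\widetilde\gamma-\gamma_\vartheta\|\le\frac14\delta_0\|\psi\|m^{-s}$, then $\widetilde\vartheta$ and $\vartheta$ differ in at most $m/4$ coordinates. If $\vartheta$ and $\mathcal X$ were independent, the latter event would have probability at most $e^{-m/8}$, by Hoeffding's inequality. By the data processing inequality, its actual probability is at most
\[
\frac{\mathrm I(\vartheta;\mathcal X)+\log2}{m/8}\le8C_\delta\delta_0^2+\frac{8\log2}m .
\]
This is below $\delta/2$ for small $\delta_0$ and large $T$. Adding the probability of a jump above $B$ proves (b).

If $\kappa=0$, there are no jumps, and Lemma~\ref{lem:info} holds with $\mathcal I=Th^2$. The same argument with $m=\lceil T^{1/(2s+3)}\rceil$ proves (c).
\end{proof}

\end{document}
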